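\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,bbm}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\H}{\operatorname{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\miss}{miss}

\title{Randomness Extraction via Masking with Few Linear Codes
in the Presence of a Quantum Attacker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A weakly secret $n$-bit string can be made uniform by adding a random word
of a publicly chosen linear code. Fehr and Schaffner proved that this works
against a quantum attacker if the family of codes has small bias. For codes
of dimension $\ell$ with the smallest possible bias, and a string of
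conditional collision-entropy $t$, their error bound is essentially
$2^{-(t+\ell-n)/2}$. Selecting a code from such a family takes at least about
$\ell$ public coins.

We construct explicit families of $\ell$-dimensional codes that satisfy the
same bound up to an additive $\eps$, for all $\ell$ and $t$ and all
finite-dimensional quantum side information, and that use only
$\log n\cdot(\log\log n+\log(1/\eps))^{O(1)}$ public coins. Their syndromes
are linear quantum-proof strong extractors with the optimal entropy loss
$2\log(1/\eps)+O(1)$. For constant or inverse-polylogarithmic error the seed
length is $\log n\cdot(\log\log n)^{O(1)}$, compared with $O(\log^3 n)$ for
Trevisan's extractor. For inverse-polynomial error our bound does not improve
on Trevisan's extractor.
\end{abstract}

\section{Introduction}

Randomness extraction turns a raw key $X\in\{0,1\}^n$, on which an attacker
holds partial information, into a key that is uniform from the attacker's
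point of view. A strong extractor does so using public coins only, called the
seed. It should use few coins, and it should lose little of the entropy $t$
that $X$ has given the attacker's information. For non-degenerate parameters
and error $\eps$, at least $2\log(1/\eps)-O(1)$ bits are lost, and the seed
has at least $\log(n-t)-O(1)$ bits, even if the attacker is
classical~\cite{RT00}.

Fehr and Schaffner~\cite{FS08}, extending a classical result of Dodis and
Smith~\cite{DS05}, showed that xor'ing $X$ with a mask from a $\delta$-biased
family leaves a quantum attacker at distance at most $\delta\,2^{(n-t)/2}$ from
uniform. When the masks are random words of linear codes, the syndrome of $X$
is a strong extractor, and its entropy loss can be optimal. They also noted
the price: a family of linear codes with exponentially small bias has
exponentially many members, so the seed is long.

Later work has sharpened the entropy measure in bounds of this
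type~\cite{Dup23,RT26} and has reduced the seed of the underlying hash
families~\cite{TSSR11,HT16}. Extractors that are analyzed through their
spectrum, however, always need a long seed~\cite{BFSS14}. Short seeds require
other methods, and security against classical attackers does not suffice in
general~\cite{GKKRW07}. De, Portmann, Vidick and Renner~\cite{DPVR12} proved
Trevisan's extractor~\cite{Tre01,RRV02} secure against quantum attackers; for
$m$ output bits it loses $4\log(1/\eps)+O(1)$ bits with a seed of length
$O(\log^2(n/\eps)\log m)$. Cheng and Wu~\cite{CW26}, improving on Ben-Aroya and
Ta-Shma~\cite{BT12}, recently obtained seed length $O(\log(n/\eps))$ at every
constant entropy rate. Their extractors lose a constant fraction of $t$, or
$O(n-t+\log(1/\eps))$ bits. To our knowledge, when $t$ and $n-t$ are both
$n^{\Omega(1)}$, the bound $O(\log^3 n)$ is the best published seed length for
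extracting all but $O(1)$ bits against a quantum attacker at constant error.
For comparison, the classical construction of Guruswami, Umans and
Vadhan~\cite{GUV09} uses $O(\log^2 n)$ coins for this task.

We prove that the error bound of Fehr and Schaffner, with the best possible
value of $\delta$, is attained up to an additive $\eps$ by an explicit family
of linear codes that is indexed by
\[
\log n\cdot\bigl(\log\log n+\log(1/\eps)\bigr)^{O(1)}
\]
bits. This gives optimal entropy loss against quantum attackers for every $t$.
If $\eps\ge 1/\mathrm{polylog}(n)$ and $n-t\ge n^{\Omega(1)}$, the seed length
is optimal up to a factor $(\log\log n)^{O(1)}$. The exponent is a large
constant that we have not optimized. The seed is $o(\log^2 n)$ as long as
$\log(1/\eps)\le(\log n)^{\gamma}$ for a small absolute $\gamma>0$, whereas for
$\eps=1/\mathrm{poly}(n)$ the seed of~\cite{DPVR12} remains shorter.

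The main work is to construct linear \emph{condensers}, which are secure
against quantum attackers and are allowed to miss $g$ bits of entropy. Their
seed length depends on $\log(n/g)$ and $\log\log n$ rather than on $\log n$.
A recursion then alternates between removing the remaining bias from the output
and collecting the remaining entropy from the input. When nearly
logarithmically few bits are left, the theorem of Fehr and Schaffner and one
hashing step finish the job cheaply.

Several ingredients come from earlier work. The duality between privacy
amplification and data compression with quantum side information is due to
Renes~\cite{Ren11}; see also~\cite{Tsu22}. The use of the advice string of the
Nisan--Wigderson generator~\cite{NW94} as a condenser is due to Ta-Shma, Umans
and Zuckerman~\cite{TUZ07}. Our cyclic shifts are inspired by the dimension
expanders of Dvir and Shpilka~\cite{DS11}; Li and Zhong~\cite{LZ23} obtained
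classical linear condensers from dimension expanders. Repeated extraction,
repeated condensing and error reduction by repetition are classical
techniques~\cite{WZ99,RSW06,RRV99}, and splitting a quantum source into entropy
levels appears in~\cite{KR11}. We prove the versions that we need.

Section~\ref{sec:prelim} introduces the notation and the entropy measures.
The result is stated in Section~\ref{sec:main} and proven in
Section~\ref{sec:proof}. Section~\ref{sec:app} gives two applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Terminology}

All Hilbert spaces have finite dimension, and $\log$ is binary. For a Hermitian
$M$, we write $[M\le x]$ for the corresponding spectral projector. A state that
is classical on $X$ is written $\rho_{XB}=\sum_x|x\rangle\langle x|\otimes\rho_x$,
with the probabilities absorbed into the $\rho_x$.

It is convenient to work with purifications. A \emph{source} is a finite family
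$a=(a_z)_z$ of vectors in $\cH_B\otimes\cH'$, with norm
$\|a\|^2=\sum_z\|a_z\|^2$. It describes a variable $Z$ and an \emph{observer}
holding $B$, through $\rho_z=\tr_{\cH'}|a_z\rangle\langle a_z|$. Sources need
not be normalized. An operator $T_z$ on $\cH_B$ that depends on $z$ acts by
$(Ta)_z=T_za_z$. The letters $Y$ and $W$ denote functions of $Z$.

The \emph{polynomial hash} from $N$ to $j$ bits reads its input as a polynomial
over $\F_{2^j}$ and evaluates it at a random point. It is linear, uses $j$
coins, and two distinct inputs collide with probability at most $N2^{-j}$.

\subsection{Distance and Entropy Measures}

Following~\cite{Renner05}, let
$d(\rho_{XB}|B)=\|\rho_{XB}-\rho_U\otimes\rho_B\|_1$, where $\rho_U$ is fully
mixed. For an invertible state $\sigma$ on $B$ let
$Q_\sigma(\omega)=\tr(\omega\sigma^{-1/2}\omega\sigma^{-1/2})$. The
collision-entropy is
$\H_2(\rho_{XB}|B)=-\log\inf_\sigma\sum_xQ_\sigma(\rho_x)$. If $X$ has $m$ bits,
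then~\cite{Renner05}
\begin{equation}\label{eq:renner}
d(\rho_{XB}|B)^2\le 2^m\sum_xQ_\sigma(\rho_x)-Q_\sigma(\rho_B).
\end{equation}
The optimal probability of guessing $X$ from $B$ is $2^{-\H_\infty}$, and it
equals the least $p$ such that $\rho_x\le p\sigma$ for some state $\sigma$ and
all $x$~\cite{KRS09}. We use the standard inequalities $\H_\infty\le\H_2$ and
$\H_\infty\le\H\le\H_{\max}$, where $\H$ is the conditional von Neumann entropy
and $\H_{\max}=2\log\max_\sigma\sum_x\|\sqrt{\rho_x}\sqrt\sigma\|_1$;
see~\cite{Tom16}.

For a source $a$, we write $\H(Y|W)_a$ for $\|a\|^2$ times the von Neumann
entropy of $Y$ given $W$ and $B$ in the normalized state. The conditioning on
$B$ is always implicit. This quantity obeys the chain rule, and conditioning
does not increase it.

Our main measure is the observer's ability to confine $Y$ to a short list. It
is a form of hypothesis-testing entropy; see~\cite{RT26} for the relation of
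such quantities to smooth entropies.

\begin{definition}
For real $k$, a \emph{$k$-list for $Y$ given $W$} is a family of operators
$0\le T_{y,w}\le\id$ on $\cH_B$ with $\sum_yT_{y,w}\le2^k\id$ for every $w$.
Optimizing over all $k$-lists, we set
\[
\hit_k(Y|W)_a=\max_T\|T^{1/2}a\|,\qquad
\miss_k(Y|W)_a=\min_T\|(\id-T)^{1/2}a\|.
\]
\end{definition}

We use the following facts without comment. As a function of $a$, $\hit_k$ is a
norm and $\miss_k$ is $1$-Lipschitz. Both $\|a-Ta\|$ and $\|a-T^{1/2}a\|$ are at
most $\|(\id-T)^{1/2}a\|$. The guessing probability is $\hit_0^2$, and
$\hit_k\le2^{k/2}\hit_0$. If $W$ is a $j$-bit function of $Y$, a $k$-list for
$Y$ given $W$ is a $(k+j)$-list for $Y$. Finally, we may hand the observer a
classical copy of $W$ and move $Z$ into $\cH'$, which gives a source indexed by
the values of $Y$. Statements about all sources therefore also apply to
functions of $Z$ and under additional conditioning.

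The next lemma is proven in Appendix~\ref{app:lists}.

\begin{lemma}\label{lem:lists}
The following hold, also under additional conditioning.
\begin{enumerate}
\item[\rm(i)] For every $a$ and $k$ there is a $k$-list $U$ for $Y$ with
$\hit_0(Y)_{(\id-U)a}\le2^{-k/2}\|a\|$.
\item[\rm(ii)] $\hit_{k+l}(WY)\le\hit_k(W)+\hit_l(Y|W)$.
\item[\rm(iii)] Let $M_y\ge0$ and $\sum_yM_y\le2^k\id$. If
$a=\sum_iC^iu^i$, where the operators $C^i_z$ into $\cH_B$ satisfy
$C^i_z(C^i_z)^\dagger\le M_{Y(z)}$, then
$\miss_{k+2\log(1/\eta)}(Y)_a\le\eta\sum_i\|u^i\|$ for all $\eta>0$.
\item[\rm(iv)] If distinct values collide under a random map $G$ with
probability at most $\delta$, then
$\E\miss_0(Y|GY)_a\le2\miss_k(Y)_a+2\sqrt{2^k\delta}\,\|a\|$.
\item[\rm(v)] $\miss_0(Y)^2\le\H(Y)$, and $\miss_g(Y)^2\le\H(Y)/g$ for $g\ge1$.
\item[\rm(vi)] If $Y$ has $j$ bits and $\|a\|\le1$, then
$\H(Y)_a\le2\miss_0(Y)_a+j\miss_0(Y)_a^2$.
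\item[\rm(vii)] If $T$ is a $k$-list for $Z$, $k\ge0$ and $\|u\|\le1$, then
$\H(Z)_{T^{1/2}u}\le k+1$.
\end{enumerate}
\end{lemma}

\section{The New Randomness-Extraction Result}\label{sec:main}

Let $\{\cC_i\}_{i\in\cI}$ be a family of binary linear codes of length $n$.
Let $A_i$ be uniform on $\cC_i$ and $I$ uniform on $\cI$, independently of
$XB$. The family is \emph{$\delta$-biased} if
$\Pr[\alpha\in\cC_I^\perp]\le\delta^2$ for all $\alpha\ne0$. For linear codes,
the main theorem of~\cite{FS08} reads as follows.

\begin{theorem}[Fehr and Schaffner]\label{thm:FS}
If the family is $\delta$-biased, then every state $\rho_{XB}$ that is classical
on $X\in\{0,1\}^n$ satisfies
\[
d(\rho_{(A_I\oplus X)BI}|BI)\le\delta\cdot2^{-\frac12(\H_2(\rho_{XB}|B)-n)}.
\]
\end{theorem}

Suppose the codes have dimension $\ell<n$. Counting dual codewords gives
$\delta^2\ge2^{-\ell-1}$, so $\delta=2^{-\ell/2}$ is essentially the best case.
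Since each code has a non-zero dual word, also $|\cI|\ge\delta^{-2}$. The best
case of Theorem~\ref{thm:FS} thus requires $\log|\cI|\ge\ell$, and any bound
below $1$ requires $\log|\cI|\ge n-\H_2(\rho_{XB}|B)$. Our main theorem removes
this requirement.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For all integers
$n\ge4$ and $0\le\ell\le n$ and all $0<\eps\le\frac12$, there is a family
$\{\cC_i\}_{i\in\cI}$ of binary linear codes of length $n$ and dimension $\ell$
with
\[
\log|\cI|\le c\,\log n\cdot\bigl(\log\log n+\log(1/\eps)\bigr)^c,
\]
such that every finite-dimensional state $\rho_{XB}$ that is classical on
$X\in\{0,1\}^n$ satisfies
\[
d(\rho_{(A_I\oplus X)BI}|BI)\le
2^{-\ell/2}\cdot2^{-\frac12(\H_2(\rho_{XB}|B)-n)}+\eps .
\]
A parity-check matrix of $\cC_i$ can be computed from $i$ in time polynomial in
$n$ and $\log(1/\eps)$.
\end{theorem}

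The family depends neither on the state nor on the dimension of $B$. Note that
$A_i\oplus X$ is a uniform element of the coset of $X$. It therefore has the
same distance from uniform as the syndrome of $X$, and it suffices to study
linear maps.

\section{The Proof}\label{sec:proof}

Sections~\ref{sec:cc} and~\ref{sec:dual} introduce two kinds of linear maps,
compressors and condensers, and show that a compressor yields a condenser in two
ways. Sections~\ref{sec:pools}--\ref{sec:high} construct compressors.
Section~\ref{sec:rec} contains the recursion, and Section~\ref{sec:final} the
proof of Theorem~\ref{thm:main}.

We fix $n$ and $\eps$ and put
\[
\Lambda=\lceil\log\log n+\log(1/\eps)\rceil+\Lambda_0,
\]
where the absolute integer constant $\Lambda_0$ is chosen last and sufficiently
large.

\subsection{Compressors and Condensers}\label{sec:cc}

A \emph{family on $N$ bits} is a linear map $\F_2^N\to\F_2^m$ selected by a
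uniform index from a finite set. We call $m$ its \emph{length}, and the
logarithm of the number of indices its \emph{cost}. Inputs and outputs are
padded with zeros where necessary. When families are combined, their indices are
independent, so costs add.

\begin{definition}
A family $P$ is a \emph{$(\Delta\to g,\theta)$-compressor for $Y$} if
\[
\E\miss_g(Y|PZ)_{T^{1/2}u}\le\theta\|u\|
\]
for all sources $u$ and all $\Delta$-lists $T$ for $Z$. Unless stated otherwise,
$Y=Z$. A family $L$ is a \emph{$(k\to k',\theta)$-condenser} if
$\E\hit_{k'}(LX)_b\le\theta$ for all sources $b=(b_x)_x$ with $\|b\|\le1$ and
$\hit_0(X)_b\le2^{-k/2}$.
\end{definition}

So a compressor lets the observer shrink a list for its input, while a condenser
keeps its output out of every short list. We call $\theta$ the error. For
arbitrary sources that do not depend on the index, the definitions imply
\begin{align}
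\E\miss_g(Y|W,PZ)_a&\le\miss_\Delta(Z|W)_a+\theta\|a\|,\label{eq:comp}\\
\E\hit_{k'}(LX|W)_b&\le\hit_k(X|W)_b+\theta\|b\|.\label{eq:cond}
\end{align}
For~\eqref{eq:comp}, replace $a$ by $T^{1/2}a$ with an optimal list $T$.
For~\eqref{eq:cond}, write $b=Ub+(\id-U)b$ with $U$ from
Lemma~\ref{lem:lists}(i).

\begin{lemma}\label{lem:compose}
Let $0<\eta<1$ and $\kappa=2\log(1/\eta)$. In each of the following the errors
add, with an additional $2\eta$ in {\rm(b)}.
\begin{enumerate}
\item[\rm(a)] If $P$ compresses $\Delta\to g$ and $P'$ compresses $g\to g'$,
then $(P,P')$ compresses $\Delta\to g'$.
\item[\rm(b)] If $P$ compresses $\Delta\to g$ and $P'$ compresses
$\Delta+\kappa\to g'$, then $P'P$ compresses $\Delta\to g+g'+\kappa$.
\item[\rm(c)] If $L$ condenses $k\to k'$ and $L'$ condenses $k'\to k''$, then
$L'L$ condenses $k\to k''$.
\item[\rm(d)] If $L$ has length $m$ and condenses $k\to k_1$, and $L'$ condenses
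$k-m\to k_2$, then $(L,L')$ condenses $k\to k_1+k_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (c) follow from~\eqref{eq:comp} and~\eqref{eq:cond}. Part (d)
follows from Lemma~\ref{lem:lists}(ii) and $\hit_0(X|LX)\le2^{m/2}\hit_0(X)$.

For (b), let $\theta,\theta'$ be the two errors, $a=T^{1/2}u$ with $\|u\|=1$,
and $Y=PZ$. Lemma~\ref{lem:lists}(iii) with $M_y=\sum_{Pz=y}T_z$ gives
$\miss_{\Delta+\kappa}(Y)_a\le\eta$. Let $U$ be an optimal $g'$-list for $Y$
given $P'Y$, and $V$ an optimal $g$-list for $Z$ given $Y$. Then
$\E\|a-UVa\|\le\theta'+\eta+\theta$. For each value of $P'Y$, the operators
$UV^2U$ sum over $z$ to at most $2^{g+g'}\id$. Apply
Lemma~\ref{lem:lists}(iii) to $UVa$.\qed
\end{proof}

Errors can be reduced by repetition. In both of the following proofs, each new
copy is applied to a part of the source that depends only on earlier indices.

\begin{lemma}\label{lem:repP}
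Let $0<\eta,\theta<1$ and $\kappa=\log(r+1)+2\log(1/\eta)$, and assume
$0\le g,\kappa\le\Delta$. Then $r$ copies of a
$(3\Delta\to g,\theta)$-compressor for $Y$, concatenated, form a
$(\Delta\to g+\kappa,\ \theta^r+(r+1)^2\eta)$-compressor for $Y$.
\end{lemma}

\begin{proof}
Let $a_0=T^{1/2}u$ with $\|u\|=1$, and let $W_i$ consist of the first $i$
outputs. Let $U_i$ be an optimal $g$-list for $Y$ given $W_i$ on the source
$a_{i-1}$, and put $a_i=(\id-U_i)a_{i-1}$. Then $a_{j-1}=D_ja_0$ for a
contraction $D_j$ that depends on $z$ only through $Y$ and $W_{j-1}$, and
\[
a_i=T^{1/2}u-\sum_{j\le i}U_jD_jT^{1/2}u .
\]
Fix $W_i$. Summing first over the $z$ with a given value of $Y$, we get
$\sum_zU_jD_jT_zD_j^\dagger U_j\le2^{\Delta+g}\id$. So
$\miss_{3\Delta}(Z|W_i)_{a_i}\le(r+1)\eta$ by Lemma~\ref{lem:lists}(iii),
and~\eqref{eq:comp} gives $\E\|a_{i+1}\|\le\theta\,\E\|a_i\|+(r+1)\eta$. Hence
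$\E\|a_r\|\le\theta^r+r(r+1)\eta$. The rest of the source is
$a_0-a_r=\sum_jU_ja_{j-1}$, and it has $\miss_{g+\kappa}(Y|W_r)\le r\eta$ by
Lemma~\ref{lem:lists}(iii) with $M=\sum_jU_j$.\qed
\end{proof}

\begin{lemma}\label{lem:repL}
Let $0<\eta,\theta<1$, $\kappa=2\log(1/\eta)\le k'/2$, and let $1\le f\le r$ be
integers. Then $r$ copies of a $(k\to k',\theta)$-condenser of length $m$,
concatenated, condense $k+rm+\kappa\to(r-f)(k'-\kappa)$ with error
$\binom rf\theta^f+2^{r+1}(r+1)\eta$.
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_r$ be the outputs. We build a binary tree of sources whose root
is the given source $b$. For a node $v$ at depth $i$, let $U$ be the $k'$-list
for $Y_{i+1}$ given $Y_{\le i}$ from Lemma~\ref{lem:lists}(i). The \emph{good}
child is $(\id-U)v$ and the \emph{bad} child is $Uv$. If the path to $v$ has $j$
bad steps, put
\[
e(v)=\hit_{(r-f-i+j)(k'-\kappa)}(Y_{>i}|Y_{\le i})_v .
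\]
Then $e(v)\le\eta+e((\id-U)v)+e(Uv)$. Indeed, use the triangle inequality. For
the good child apply Lemma~\ref{lem:lists}(ii), together with
$\hit_{k'-\kappa}(Y_{i+1}|Y_{\le i})\le\eta$. For the bad child move $Y_{i+1}$
into the conditioning.

We stop a path when $j=f$ or $i=r$. A leaf with $j<f$ has $e(v)\le\eta$, since
its list parameter is at most $-\kappa$. For the $\binom rf$ other leaves we use
$e(v)\le\|v\|$. A node at depth $i$ arises from $b$ by a contraction that depends
on $x$ only through $Y_{\le i}$, so
$\hit_k(X|Y_{\le i})_v\le\hit_{k+rm}(X)_b\le\eta$. By~\eqref{eq:cond}, averaging
over the next index gives $\E\|Uv\|\le\theta\|v\|+\eta$. Each of these leaves
thus has expected norm at most $\theta^f+r\eta$. Summing over the tree proves
the claim.\qed
\end{proof}

\subsection{From Compressors to Condensers}\label{sec:dual}

The first conversion is a list version of the duality of~\cite{Ren11}.

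\begin{lemma}\label{lem:dual}
Let $0<\eta<1$ and $\kappa=2\log(1/\eta)$. A $(\Delta\to g,\theta)$-compressor on
$N$ bits of length at most $N-m$ yields an
$(N-\Delta+\kappa\to m-g-\kappa,\ \theta+2\eta)$-condenser on $N$ bits of length
$m$ and the same cost.
\end{lemma}

\begin{proof}
Add rows to $P$ until its kernel has dimension $m$, and let the rows of $L$ be a
basis of this kernel. Put $k=N-\Delta+\kappa$ and $k'=m-g-\kappa$. The source
given to the condenser satisfies $\rho_x\le2^{-k}\sigma$ for some state $\sigma$.
If $\phi$ purifies $\sigma$, then $\rho_x$ is purified by $C_x\phi$ for an
operator $C_x$ on the purifying system with $\|C_x\|^2\le2^{-k}$. Consider
\[
\psi=\sum_x|x\rangle_A\otimes|x\rangle\otimes C_x\phi ,
\]
and let $B'$ consist of the second copy of $x$ and the purifying system.

Let $Z$ be the value of $A$ in the Hadamard basis. The component of $\psi$ at $z$
is $D_z(2^{-N/2}\phi)$, where $D_z=\sum_x(-1)^{x\cdot z}|x\rangle\otimes C_x$.
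We have
\[
\sum_zD_zD_z^\dagger=2^N\sum_x|x\rangle\langle x|\otimes C_xC_x^\dagger
\le2^{\Delta-\kappa}\id .
\]
For the observer $B'$, Lemma~\ref{lem:lists}(iii) gives
$\miss_\Delta(Z)\le\eta$. By~\eqref{eq:comp}, the optimal $g$-list $T$ on $B'$
for $Z$ given $PZ$ satisfies $\E\|\psi-T^{1/2}\psi\|\le\theta+\eta$.

It remains to show that $\|U^{1/2}T^{1/2}\|\le\eta$ for every $k'$-list $U$ on
$B$ for $LX$. Here $U$ is controlled by $A$ in the standard basis and $T$ by $A$
in the Hadamard basis. Extend $L$ to an invertible matrix $M$ and change
coordinates by $x\mapsto Mx$, $z\mapsto M^{-\top}z$. Then $LX$ is the
standard-basis value of $m$ of the qubits, and $PZ$ is equivalent to the
Hadamard-basis value of the others. Both operators preserve the latter value, so
we fix it. Since $U_x$ and $T_z$ commute, all vectors $v=(v_z)$ and $w=(w_x)$
satisfy
\[
|\langle w,U^{1/2}T^{1/2}v\rangle|
\le2^{-m/2}\sum_{x,z}\|T_z^{1/2}w_x\|\,\|U_x^{1/2}v_z\|
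\le2^{(g+k'-m)/2}\|w\|\|v\|
\]
by Cauchy--Schwarz. The last factor in front is $\eta$.\qed
\end{proof}

The second conversion keeps the maps unchanged.

\begin{lemma}\label{lem:self}
Let $k\ge0$ and $g\ge1$ be integers and $\theta\ge2^{-g}$. A
$(k+5g\to g,\theta)$-compressor $P$ on $N$ bits is a
$(k\to k-3g,\ 3(N/g+1)\sqrt\theta)$-condenser.
\end{lemma}

\begin{proof}
Let $b_0$ be the source given to the condenser, $k_j=k+jg$ and
$J=\lfloor N/g\rfloor$. For $j<J$, let $U_j$ be the $k_{j+1}$-list for $X$ that
Lemma~\ref{lem:lists}(i) provides for $b_j$. Let $U_J=\id$, which is a
$k_{J+1}$-list. Put $b_{j+1}=(\id-U_j)b_j$. Then $b_0$ is the sum of the $J+1$
pieces $v=U_jb_j=b_j-b_{j+1}$. Each has $\|v\|\le1$ and
$\hit_0(X)_v\le2\cdot2^{-k_j/2}$.

Fix a piece. Lemma~\ref{lem:lists}(iii) gives $\miss_{k_j+3g}(X)_v\le2^{-g}$. By
Lemma~\ref{lem:lists}(iv), applied to a uniformly random function, there is a
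function $G$ with $k_j+5g$ output bits such that $\miss_0(X|GX)_v\le4\theta$. If
$W$ denotes the first $jg$ bits of $GX$, then $\miss_{k+5g}(X|W)_v\le4\theta$.
By~\eqref{eq:comp}, an optimal $g$-list $T$ for $X$ given $(W,PX)$ satisfies
$\E\|v-Tv\|\le5\theta$.

Now let $V$ be any $(k-3g)$-list for $PX$. The operators $VT^2V$ sum over $x$ to
at most $2^{jg}2^g2^{k-3g}\id=2^{k_j-2g}\id$, so
$\|TVv\|\le2\cdot2^{-g}\le2\theta$. Therefore
\[
\langle v,Vv\rangle=\langle v,TVv\rangle+\langle v-Tv,Vv\rangle
\le2\theta+\|v-Tv\| .
\]
This shows $\E\hit_{k-3g}(PX)_v\le\sqrt{7\theta}$. Sum over the pieces.\qed
\end{proof}

\subsection{Contexts and Pools}\label{sec:pools}

Our compressors use their coins in two ways. The first is to reveal a small
context from which a typical position can be predicted, as in~\cite{TUZ07}.

\begin{lemma}\label{lem:context}
Let $q\ge2$ and $\nu$ be powers of two, and let $(Z_p)_p$ be functions of $Z$
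indexed by $q^e$ positions, where $1\le e\le100$ is an integer. There is a random
set $S$ of at most $\nu q$ positions, sampled with $O(\log q+\log\nu)$ coins,
such that $\E_S\E_p\H(Z_p|Z_S)\le\H(Z)/\nu$ for every source.
\end{lemma}

\begin{proof}
Identify the positions with $\{0,1\}^j$, where $j=e\log q$. The weak designs
of~\cite{RRV02} are $j$-element sets $D_1,\dots,D_\nu$ in a universe of size
$j\lceil j/\ln q\rceil$, with $\sum_{l<i}2^{|D_i\cap D_l|}\le\nu q$ for all $i$.
They are computable in time polynomial in $\nu$ and the universe size. Let $y$
be a uniform bit string indexed by the universe, and let $p_i$ be its
restriction to $D_i$. By the chain rule,
$\sum_i\H(Z_{p_i}|Z_{p_1}\cdots Z_{p_{i-1}})\le\H(Z)$.

Choose $i$ and the bits of $y$ outside $D_i$ at random. Let $S$ contain all
values that $p_1,\dots,p_{i-1}$ can still take. Then $|S|\le\nu q$, and $p_i$ is
uniform and independent of $S$. Conditioning on all of $Z_S$ can only decrease
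the entropy.\qed
\end{proof}

The second use is to group bits. Suppose bits are divided into \emph{segments}
of equal length. Arrange whole segments in $h$ rows of $m$ bits $Z_{ij}$ each,
with $j\in\mathbb Z_m$. Given shifts $s_1,\dots,s_h$, the \emph{pools} are
\[
Y_\tau=(Z_{i,s_i+\tau})_{i\le h},\qquad\tau=0,\dots,m-1 .
\]
The \emph{start segments} are the $h$ segments that meet $Y_0$. The following
observation lets us treat the pools in order.
\begin{quote}
$(*)$ For each bit of $Y_\tau$, the bits that precede it in its segment are
determined by the start segments and $Y_0,\dots,Y_{\tau-1}$.
\end{quote}

\begin{lemma}\label{lem:shift}
For $h,m\ge4$, the shifts can be sampled with $O(\log h+\log\log m)$ coins so
that all Hilbert-space vectors $v_{ij}$, with average $\bar v$, satisfy
\[
\E_s\E_\tau\Bigl\|\frac1h\sum_iv_{i,s_i+\tau}-\bar v\Bigr\|^2
\le\frac2h\,\E_{ij}\|v_{ij}\|^2 .
\]
\end{lemma}

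\begin{proof}
Take a multiset in $\mathbb Z_m$ on which every non-trivial character has an
average of modulus at most $h^{-1/2}$. By Hoeffding's inequality there is one
whose size is a power of two of order $h\log m$, and the method of conditional
expectations finds it in time polynomial in $m$ and $h$; see~\cite{WX08}. Let
the $s_i$ be pairwise independent and uniform in it.

Write $v_{ij}=\sum_\chi\chi(j)\hat v_i(\chi)$. By Parseval's identity, the left
side is $\sum_{\chi\ne1}\E_s\|\frac1h\sum_i\chi(s_i)\hat v_i(\chi)\|^2$. For each
$\chi$, the diagonal terms contribute $\frac1h\E_i\|\hat v_i(\chi)\|^2$. The
other terms contribute at most as much, because
$|\E\chi(s_i)\overline{\chi(s_l)}|\le1/h$ for $i\ne l$. Apply Parseval's
identity again.\qed
\end{proof}

\subsection{Compressing Sources of Low Entropy}\label{sec:low}

We begin with strings so short that a logarithmic seed is affordable.

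\begin{lemma}\label{lem:short}
Let $q$ be a sufficiently large power of $4$, and $q^{40}\le N\le q^{50}$. There
is an $(N/q^9\to0,\ q^{-70})$-compressor on $N$ bits of length at most $N/q$ and
cost $O(\log q)$.
\end{lemma}

\begin{proof}
Let $\Delta=N/q^9$. Cut $Z$ into $\lceil N/q^2\rceil$ blocks of at most $q^2$
bits, viewed as vectors over $\F_q$. Place them on a grid in $\F_q^{100}$ with
$\sqrt q$ points per side, fill the grid with zeros, and interpolate. This gives
a vector-valued polynomial of total degree less than $100\sqrt q\le q-2$. Its
values $Z_p$ are linear in $Z$ and have at most $2q^2$ bits each.

Take $S$ from Lemma~\ref{lem:context} with $4q^3\Delta\le\nu<8q^3\Delta$. Then
$Z_S$ has at most $16N/q^3$ bits. Each block $Y$ is determined by the other $q-1$
values on a line through its grid point, and for a uniform direction vector each
of these is taken at a uniform position. Hence
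$\E\H(Y|Z_S)\le q\H(Z)/\nu$. By Lemma~\ref{lem:lists}(vii) and (v), the map
$Z\mapsto Z_S$ is a $(3\Delta\to0,1/q)$-compressor for every block $Y$.

By Lemma~\ref{lem:repP} with $\eta=q^{-201}$, two hundred copies form a
$(\Delta\to\kappa,2q^{-200})$-compressor for every block, where
$\kappa=O(\log q)$. Append the polynomial hash of every block, using one common
evaluation point and collision probability at most $2^{-\kappa}q^{-400}$. Call
the resulting family $P$. Its length is $O(N/q^3+N\log q/q^2)\le N/q$. By
Lemma~\ref{lem:lists}(iv), $\E\miss_0(Y|PZ)\le6q^{-200}$ for every block.
Lemma~\ref{lem:lists}(vi) and subadditivity give $\E\H(Z|PZ)\le q^{-140}$, and
Lemma~\ref{lem:lists}(v) concludes.\qed
\end{proof}

The next lemma replaces $\log N$ in the cost by $\log\log N$. It uses many
predictions that need not commute. We never measure them one after another.
Instead, a spectral projector of their average serves as a list.

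\begin{lemma}\label{lem:step}
Let $\Delta\ge1$, and let $\varrho=N/\Delta$ exceed a sufficiently large
constant. There is a
$(\Delta\to\Delta\varrho^{-1/50},\ \varrho^{-1/50})$-compressor on $N$ bits of
length at most $N\varrho^{-1/50}$ and cost $O(\log\varrho+\log\log N)$.
\end{lemma}

\begin{proof}
Let $q$ be the largest power of $4$ with $q^{40}\le\varrho$. It suffices to give
an $(N/q^{40}\to N/q^{45},\,2/q)$-compressor of length at most $6N/q$. For
$N\le q^{50}$, Lemma~\ref{lem:short} does this.

Otherwise pad $Z$ to $q^{50}w\le2N$ bits and cut it into $q^{50}$ segments of
$w$ bits. Arrange them in $h=q^{49}$ rows of $m=qw$ bits. Choose a set $S$ of
segments by Lemma~\ref{lem:context} with $\nu=q^{48}$, shifts by
Lemma~\ref{lem:shift}, and a map $G$ on $h$ bits by Lemma~\ref{lem:short}. The
output $PZ$ consists of $Z_S$, the start segments, and $GY_\tau$ for all $\tau$.
Each of the three parts has at most $2N/q$ bits, and the cost is as claimed.

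\smallskip\noindent\emph{Predicting single bits.}
Let $a=T^{1/2}u$ be as in the definition of a compressor, with $\|u\|=1$. Then
$\H(Z)_a\le2N/q^{40}$. For each bit $Z_{ij}$, take an optimal measurement for
guessing it from $B$, $Z_S$ and the preceding bits of its segment. The operator
of the wrong outcome has the form
\[
E_{ij}=\tfrac12\bigl(\id-(-1)^{Z_{ij}}F_{ij}\bigr),
\]
where $F_{ij}$ is a Hermitian contraction that depends only on $Z_S$ and those
preceding bits. Let $M=\E_{ij}E_{ij}$. By Lemma~\ref{lem:lists}(v), the chain
rule within segments, and Lemma~\ref{lem:context},
\[
\E_S\langle a,Ma\rangle\le\frac{\H(Z)_a}{\nu w}\le2q^{-38}.
\]
So $a'=[M\le q^{-36}]\,a$ satisfies $\E\|a-a'\|\le\sqrt2/q$. Note that $a'$
depends on $S$, but not on the shifts or on $G$.

Let $E^\tau$ be the average of the $E_{ij}$ over pool $\tau$. The vectors
$E_{ij}a'$ have an average of norm at most $q^{-36}$, and their mean square is at
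most $\langle a',Ma'\rangle\le q^{-36}$. Lemma~\ref{lem:shift} therefore gives
$\E\|E^\tau a'\|^2\le3q^{-72}$, where from now on $\tau$ is uniform as well. The
projector $T^\tau=[E^\tau\le q^{-10}]$ thus satisfies
\begin{equation}\label{eq:pool}
\E\|a'-T^\tau a'\|^2\le3q^{-52}.
\end{equation}

\noindent\emph{The projectors form a short list.}
Let $W_\tau$ consist of $Z_S$, the start segments and the earlier pools.
By~$(*)$, it determines the operators $F_1,\dots,F_h$ that belong to pool $\tau$.
For $Y_\tau=y$ we have $hE^\tau_y=\frac12\sum_i(\id-(-1)^{y_i}F_i)$. For
$\beta>0$ we claim that
\[
\Bigl\|\sum_ye^{-\beta hE^\tau_y}\Bigr\|
=e^{-\beta h/2}\Bigl\|\sum_y\exp\Bigl(\frac\beta2\sum_i(-1)^{y_i}F_i\Bigr)\Bigr\|
\le(1+e^{-\beta})^h .
\]
Expand the exponential and sum over $y$. Every word in the $F_i$ then has a
non-negative coefficient and norm at most $1$. So the norm is at most its value
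for $F_1=\dots=F_h=\id$, which is the right side. With $\beta=10\ln q$ we get
\[
\sum_yT^\tau_y\le e^{\beta hq^{-10}}(1+q^{-10})^h\,\id\le2^{h/q^9}\id .
\]
Hence $T^\tau$ is an $(h/q^9)$-list for $Y_\tau$ given $W_\tau$.

\smallskip\noindent\emph{The remaining entropy.}
On the source $T^\tau a'$, the quantity $\miss_0(Y_\tau|W_\tau,GY_\tau)$ is at
most $1$ and has mean at most $q^{-70}$ over $G$. Together with~\eqref{eq:pool},
its mean square on $a'$ is at most $7q^{-52}$. As $h=q^{49}$,
Lemma~\ref{lem:lists}(vi) gives $\E\H(Y_\tau|W_\tau,GY_\tau)_{a'}\le1$. By the
chain rule, $\E\H(Z|PZ)_{a'}\le m\le2N/q^{49}$. Lemma~\ref{lem:lists}(v) now
gives $\E\miss_{N/q^{45}}(Z|PZ)_{a'}\le\sqrt2/q^2$. Adding $\E\|a-a'\|$ yields an
error of at most $2/q$.\qed
\end{proof}

Iteration brings the length close to $\Delta$.

\begin{proposition}\label{prop:low}
Let $N\le n$, $\Delta\ge g\ge\Lambda^3\log n$ and $R=\max(2,N/g)$. There is a
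$(\Delta\to g,\ (2^\Lambda R)^{-50})$-compressor on $N$ bits of length
$O(\Lambda R^{1/\Lambda}\Delta)$ and cost $\Lambda^{O(1)}\log R$.
\end{proposition}

\begin{proof}
Let $Q=Q_0R^{1/\Lambda}$ for a large constant $Q_0$. For $N'\le N$ with
$\varrho=N'/(4\Delta)>Q$, define a \emph{stage} on $N'$ bits as follows. Apply
Lemma~\ref{lem:step} with list parameter $4\Delta$. Apply it again to the same
input with the reduced parameter, and continue until the parameter is at most
$g/\Lambda^2$. The ratios that occur are $\varrho_i=\varrho^{(51/50)^i}\le
R\Lambda^2$, so there are $O(\Lambda)$ applications, and
$\sum_i\varrho_i^{-1/50}\le\varrho^{-1/100}$. By Lemma~\ref{lem:compose}(a), a
stage is a $(4\Delta\to g/\Lambda^2,\ \varrho^{-1/100})$-compressor of length at
most $N'\varrho^{-1/100}$.

Starting with the identity on $N$ bits, feed the current output into a new stage
until its length is at most $4Q\Delta$. Each stage shrinks $\log\varrho$ by a
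constant factor. So there are $O(\Lambda)$ stages, and their errors sum to
$O(Q^{-1/100})$. Combine them by Lemma~\ref{lem:compose}(b) with
$\eta=1/(Q\Lambda^2)$. The terms $\kappa$ add up to
$O(\Lambda\log(n\Lambda))\le g/4$. We obtain a
$(3\Delta\to g/2,\ Q^{-1/200})$-compressor of length at most $4Q\Delta$ and cost
$O(\Lambda^2(\log R+\Lambda))$.

Finally apply Lemma~\ref{lem:repP} with $r=12000\Lambda$ and
$\eta=(2^\Lambda R)^{-60}$. Here $Q^{-r/200}\le\eta$ and
$\kappa=O(\log n+\Lambda)\le g/2$.\qed
\end{proof}

\subsection{Compressing Sources of High Entropy}\label{sec:high}

Proposition~\ref{prop:low} is trivial when $\Delta$ is comparable to $N$. In that
range, saving a small fraction of the bits will be enough.

\begin{lemma}\label{lem:high}
Let $p$ be a sufficiently large integer, $N$ a positive multiple of $p^{36}$, and
$m_0=N/p^{24}$. There is a $((1-1/p)N\to m_0/p,\ 1/p)$-compressor on $N$ bits of
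length $N-m_0$ and cost $p^{O(1)}+O(\log\log N)$.
\end{lemma}

\begin{proof}
Let $h=p^{12}$. Cut $Z$ into $h^3$ segments of $w$ bits and put the segments in
uniformly random order. Let $J$ be the set of the last $2h^2$ segments. Arrange
these in $h$ rows of $m=2hw=2m_0$ bits, and choose shifts by
Lemma~\ref{lem:shift}. The output $PZ$ consists of the segments outside $J$, the
start segments, and, for each pool, the xor of its first bit with each of its
other bits. The length is $(N-hm)+hw+(h-1)m=N-m_0$.

\smallskip\noindent\emph{A smooth test.}
Let $a=T^{1/2}u$, where $T$ is a $(1-1/p)N$-list and $\|u\|=1$. Put
$\gamma=e^{-N/(10p)}$ and
\[
\Sigma_z=\sum_{z'}(4p)^{-|z\oplus z'|}\,T_{z'},\qquad
\varphi(x)=\frac{5p}N\int_{\gamma^3}^{\gamma}\frac x{x+s}\,\frac{ds}s,\qquad
\Phi_z=\varphi(\Sigma_z),
\]
where $|\cdot|$ is the Hamming weight. We have $\Sigma_z\ge T_z$, and
$\Sigma_{z'}\le4p\,\Sigma_z$ if $z$ and $z'$ differ in one bit. For uniform $z$,
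$\E_z\Sigma_z\le2^{-N/p}(1+\frac1{4p})^N\id\le\gamma^4\id$. The function
$\varphi$ is operator monotone with values in $[0,1]$, and it satisfies
$\varphi(x)\le x/\gamma^3$, $1-\varphi(x)\le\gamma/(\gamma+x)$ and
$x\varphi'(x)\le5p/N$. In turn, these give
\begin{equation}\label{eq:phi}
\|\E_z\Phi_z\|\le\gamma,\qquad\|a-\Phi a\|^2\le\gamma,\qquad
\|\Phi_z-\Phi_{z'}\|\le p^2|z\oplus z'|/N .
\end{equation}
For the second bound we used $(\id-\Phi)^2\le\gamma(\gamma+T)^{-1}$. For the
third we used $\varphi(4px)\le\varphi(x)+5p\ln(4p)/N$.

\smallskip\noindent\emph{Writing the test as an average.}
Let $S_l$ be the set of the first $l$ segments, and $l^*=h^3-2h^2$. For a set $S$
of segments, let $\Phi^S$ be the uniform average of $\Phi$ over the bits outside
$S$. For a segment $i\notin S_l$ put
$D_{l,i}=\Phi^{S_l\cup\{i\}}-\Phi^{S_l}$, so that $\|D_{l,i}\|\le p^2/h^3$. Let
\[
M=\sum_{l<l^*}\E_{i\in J}D_{l,i},\qquad\bar D_l=\E_{i\notin S_l}D_{l,i}.
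\]
We compare $Ma$ with $a$ in root mean square over the random order, in three
steps.

Given $S_l$, the set $J$ is a uniform sample of $2h^2$ of the remaining segments.
So $\E_{i\in J}D_{l,i}a$ is within $p^2/h^4$ of $\bar D_la$, and $Ma$ is within
$p^2/h$ of $\sum_{l<l^*}\bar D_la$. Next, the vectors
$(\Phi^{S_{l+1}}-\Phi^{S_l}-\bar D_l)a$ are martingale differences of root mean
square at most $p^2/h^3$. So $\sum_{l<l^*}\bar D_la$ is within $p^2/h^{3/2}$ of
$(\Phi^{S_{l^*}}-\Phi^\emptyset)a$. By~\eqref{eq:phi}, this last vector is within
$2p^2/h+\gamma+\sqrt\gamma$ of $a$. Altogether $\E\|Ma-a\|^2=O(p^4/h^2)$.

Now expose the bits of a segment $i\in J$ one at a time. This writes $D_{l,i}$ as
a sum, over the bits $j$ of the segment, of terms $(-1)^{Z_j}F_{l,j}$. Each
$F_{l,j}$ is Hermitian, has norm at most $p^2/N$, and depends only on $Z_{S_l}$
and the bits that precede $j$ in its segment. Put $F_j=w\sum_{l<l^*}F_{l,j}$.
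Then $\|F_j\|\le p^2$, and $M$ is the average of $(-1)^{Z_j}F_j$ over all bits of
the array. Let $F^\tau$ be the same average over pool $\tau$. By
Lemma~\ref{lem:shift},
\[
\E\|F^\tau a-a\|^2=O(p^4/h)=O(p^{-8}).
\]

\noindent\emph{Decoding a pool.}
Given $PZ$ and the earlier pools, $Y_\tau$ is determined by its first bit $y$.
By~$(*)$, $F^\tau=(-1)^yF$ for a known Hermitian operator $F$. The two projectors
$[(-1)^yF>0]$ form a $0$-list for $y$, and $[F^\tau\le0]\le(\id-F^\tau)^2$. So
$\miss_0$ of this bit has mean $O(p^{-4})$. Lemma~\ref{lem:lists}(vi) and the
chain rule give $\E\H(Z|PZ)_a=O(m_0/p^4)$. By Lemma~\ref{lem:lists}(v),
$\E\miss_{m_0/p}(Z|PZ)_a=O(p^{-3/2})\le1/p$.\qed
\end{proof}

\subsection{The Recursion}\label{sec:rec}

We now have three kinds of condensers. The first removes a small entropy
deficiency, the second concentrates a small amount of entropy, and the third
leads from a moderate entropy rate to a high one. In this section, $N,k,g$ and
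$\Delta$ are integers.

\begin{proposition}\label{prop:tools}
There is an absolute constant $C\ge1$ such that the following holds. Let
$N\le n$, $g\ge\Lambda^4\log n$, $R\ge\max(2,N/g)$ and
$\Omega=\lceil C\Lambda R^{1/\Lambda}\rceil$. The following condensers on $N$
bits exist, each with error $2^{-10\Lambda}$ and cost $\Lambda^{O(1)}\log R$.
\begin{enumerate}
\item[\rm(A)] For $\Delta\ge g$: from $N-\Delta$ to $m-g$, of length
$m=\max(0,N-\Omega\Delta)$.
\item[\rm(B)] For $k\ge g$: from $k$ to $k-g$, of length $\min(N,\Omega k)$.
\item[\rm(C)] For $\max(N/\Lambda^2,\Lambda^{80})\le k\le N$: from $k$ to
$(1-\Lambda^{-2})m$, of some length $m$ with $k/\Lambda^{50}\le m\le k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(A) If $m=0$, the empty map works, because $\hit_{-g}\le2^{-g/2}$. Otherwise take
the compressor $2\Delta\to g/2$ of Proposition~\ref{prop:low} and apply
Lemma~\ref{lem:dual} with $\eta=2^{-10\Lambda-2}$. Here $\kappa\le g/2$.

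(B) If $N\le\Omega k$, the identity works. Otherwise let $g'=\lfloor g/3\rfloor$,
take the compressor $k+5g'\to g'$ of Proposition~\ref{prop:low}, and apply
Lemma~\ref{lem:self}. With $R'=\max(2,N/g')$ we have
$\theta=(2^\Lambda R')^{-50}\ge2^{-g'}$ and
$3(R'+1)\sqrt\theta\le2^{-10\Lambda}$.

(C) Let $p=100\Lambda^2$, so that $p^{36}\le N$. Pad the input to a multiple
$N'\le2N$ of $p^{36}$, and let $m_0=N'/p^{24}$. Lemma~\ref{lem:high} and
Lemma~\ref{lem:dual} with $\eta=1/p$ give a
$(2N'/p\to(1-2/p)m_0,\ 3/p)$-condenser of length $m_0$. Apply
Lemma~\ref{lem:repL} with $r=p\Lambda$, $f=20\Lambda$ and $\eta=4^{-r}$, so that
$\kappa=4r\le m_0/p$. The length $m=rm_0=\Lambda N'/p^{23}$ lies in the stated
range. The input parameter is $2N'/p+m+4r\le k$, and the output parameter is at
least $(1-23/p)m$. The error is at most
$(3e/20)^{20\Lambda}+2^{1-r}(r+1)\le2^{-10\Lambda}$.\qed
\end{proof}

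Call a family \emph{$k$-tight with gap $\Gamma$} if it has length at most $k$ and
condenses $k\to k-\Gamma$. We first treat gaps that are not much smaller than the
input length. Put $K=\Lambda^{81}$.

\begin{lemma}\label{lem:base}
Let $g\ge\Lambda^4\log n$ and $0\le k\le N\le\min(n,2^\Lambda g)$. There is a
$k$-tight family on $N$ bits with gap $Kg$, cost $\Lambda^{O(1)}$ and error
$\Lambda^{O(1)}2^{-10\Lambda}$.
\end{lemma}

\begin{proof}
Use Proposition~\ref{prop:tools} with $R=2^\Lambda$, so that
$\Omega\le\Lambda^2/4$. If $k<\Lambda^{80}g$, the empty map works. Otherwise
apply (B). Its output has between $k$ and $\Omega k$ bits, so (C) applies to it
with parameter $k-g$ and returns $m\ge k/(2\Lambda^{50})$ bits. To these apply
(A) with $\Delta=\lceil m/\Lambda^2\rceil\ge g$. By Lemma~\ref{lem:compose}(c),
the composition condenses $k\to m'-g$, where its length $m'$ satisfies
$k/(4\Lambda^{50})\le m'\le k$.

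Repeat this on the original input with $k-m'$ in place of $k$, until the
parameter is below $\Lambda^{80}g$. This takes at most $4\Lambda^{51}$ rounds.
Concatenate the outputs by Lemma~\ref{lem:compose}(d). The gap is at most
$(\Lambda^{80}+4\Lambda^{51})g\le Kg$.\qed
\end{proof}

The recursion reduces a ratio $R=N/g$ to two ratios of about $\sqrt R$.

\begin{proposition}\label{prop:tight}
Let $\Gamma=2K\lceil\Lambda^4\log n\rceil$. For every $0\le k\le n$ there is a
$k$-tight family on $n$ bits with gap $\Gamma$, cost $\Lambda^{O(1)}\log n$ and
error $2^{-5\Lambda}$.
\end{proposition}

\begin{proof}
Let $D=\lceil\log\log n\rceil\le\Lambda$, and define
\[
x_0=\log n,\qquad x_{j+1}=\Bigl(\frac12+\frac2\Lambda\Bigr)x_j+90\log\Lambda,
\qquad K_j=K+2(D-j).
\]
For $j\le D$ we have $K_j\le2K$ and $x_j\le e^42^{-j}\log n+O(\log\Lambda)$. In
particular, $x_D\le\Lambda$. We show the following by downward induction on $j$.
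\begin{quote}
If $g\ge\Lambda^4\log n$ and $0\le k\le N\le\min(n,2^{x_j}g)$, there is a
$k$-tight family on $N$ bits with gap $K_jg$.
\end{quote}
For $j=D$ this is Lemma~\ref{lem:base}. Let $j<D$. If $k<g$, the empty map
works, so assume $k\ge g$. Put $R=2^{x_j}$, let $\Omega$ be as in
Proposition~\ref{prop:tools}, and put $g_1=\lceil\sqrt R\,g\rceil$ and
$\Delta=2Kg_1$. The output has two parts.

For the first part, note that $N\le2^{x_{j+1}}g_1$. The induction hypothesis with
$g_1$ gives a condenser $k\to k-\Delta$, which we pad to length exactly $k$.
Follow it by (A). The result has length $m=\max(0,k-\Omega\Delta)$ and condenses
$k\to m-g$.

For the second part, let $k'=k-m$, so that $g\le k'\le\Omega\Delta$. Apply (B)
with parameter $k'$ to the original input. This condenses $k'\to k'-g$, and its
length is at least $k'$ and at most
\[
\Omega^2\Delta\le\Lambda^{90}R^{1/2+2/\Lambda}g=2^{x_{j+1}}g .
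\]
By the induction hypothesis, we may follow it by a $(k'-g)$-tight family with gap
$K_{j+1}g$.

The two parts have total length at most $k$. By Lemma~\ref{lem:compose}(c) and
(d), together they condense $k$ to $(m-g)+(k'-g-K_{j+1}g)=k-K_jg$. This completes
the induction. The case $j=0$ and $g=\lceil\Lambda^4\log n\rceil$ gives the
required family.

At depth $j$ the construction uses (A) and (B) at most $2^j$ times each, and it
uses Lemma~\ref{lem:base} at most $2^D\le2\log n$ times. The cost is therefore
\[
\Lambda^{O(1)}\Bigl(2^D+\sum_{j<D}2^jx_j\Bigr)=\Lambda^{O(1)}\log n ,
\]
and the error is at most $2^D\Lambda^{O(1)}2^{-10\Lambda}\le2^{-5\Lambda}$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

Let $m=n-\ell$, $\eta=2^{-\Lambda}$ and $t=\H_2(\rho_{XB}|B)$. We construct a
family of surjective linear maps onto $m$ bits whose output has expected distance
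at most $2^{(m-t)/2}+30\eta$ from uniform given $B$. The codes $\cC_i$ are the
kernels of these maps, and $30\eta\le\eps$. Since the distance never exceeds $2$,
we may assume $t\ge m-2$ in the analysis.

\smallskip\noindent\emph{Extracting most of the bits.}
Put $k=m-2-4\Lambda$, $j=\Gamma+\lceil\log n\rceil+2\Lambda$ and
$m_1=\max(0,k-j)$. If $m_1=0$, skip this step and let $Y$ be empty. Otherwise,
let $b$ be a source that describes $\rho_{XB}$. For every $k$-list $T$ and every
invertible state $\sigma$, Cauchy--Schwarz gives
\[
\Bigl(\sum_x\tr\rho_xT_x\Bigr)^2
\le\sum_xQ_\sigma(\rho_x)\cdot\sum_x\tr(T_x\sigma^{1/2}T_x\sigma^{1/2})
\le2^k\sum_xQ_\sigma(\rho_x).
\]
So $\hit_k(X)_b\le2^{(k-t)/4}\le\eta$. Let $L$ be the family of
Proposition~\ref{prop:tight}, padded to $k$ bits. By~\eqref{eq:cond},
$\E\hit_{k-\Gamma}(LX)_b\le2\eta$. For each $L$, Lemma~\ref{lem:lists}(i) then
provides a source $b'$ with $\|b'\|\le1$ on which $LX$ has guessing probability
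at most $2^{\Gamma-k}$, and $\E\|b-b'\|\le2\eta$.

Take the row spaces of the polynomial hash from $k$ to $j$ bits, each enlarged to
dimension $j$. They form a $\delta$-biased family with
$\delta^2\le n2^{-j}\le\eta^22^{-\Gamma}$. Let $Y$ be the $m_1$-bit syndrome of
$LX$ for a random one of these codes. Apply Theorem~\ref{thm:FS} to the
normalization of $b'$, using $\H_2\ge\H_\infty$, and scale back. On $b'$, the
expected distance of $Y$ from uniform is then at most
$\delta2^{\Gamma/2}\|b'\|\le\eta$. The states described by $b$ and $b'$ differ by
at most $2\|b-b'\|$ in trace norm. So on $b$ we have
$\E\,d(\rho_{YB}|B)\le9\eta$.

This holds in particular for uniform $X$ and trivial $B$, where a map that is not
surjective has distance at least $1$. Hence at most a $9\eta$ fraction of the
maps $X\mapsto Y$ are not surjective. Replace these by a fixed surjection. The
bound becomes $\E\,d(\rho_{YB}|B)\le27\eta$.

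\smallskip\noindent\emph{Extracting the remaining bits.}
Only $m_2=m-m_1\le\Lambda^{O(1)}\log n$ bits remain. We extract them by
almost-universal hashing, as in~\cite{TSSR11,DPVR12}. Complete $Y$ to a linear
bijection $X\mapsto(Y,X_1,X_2)$, where $X_1$ has $m_2$ bits. Apply the polynomial
hash with $m_2+\lceil\log n\rceil+3\Lambda$ output bits to $X_2$. Multiply the
result by a uniform field element, keep $m_2$ bits, and xor them with $X_1$. Call
the result $Y'$. The map $X\mapsto(Y,Y')$ is linear and surjective. Two distinct
values of $(X_1,X_2)$ give the same $Y'$ with probability at most
$2^{-m_2}(1+\eta^3)$.

Fix the bijection and an invertible state $\sigma$ on $B$. Let $\omega_v$ be the
unnormalized state of $YB$ for $(X_1,X_2)=v$, and let
\[
\bar\sigma=(1-\eta)\,2^{-m_1}\id\otimes\sigma+\eta\,\rho_{YB}.
\]
Since $\rho_{YB}\le\bar\sigma/\eta$, we have
$Q_{\bar\sigma}(\rho_{YB})\le1/\eta$. Since $x\mapsto x^{-1/2}$ is operator
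decreasing,
$\sum_vQ_{\bar\sigma}(\omega_v)\le\frac{2^{m_1}}{1-\eta}\sum_xQ_\sigma(\rho_x)$.
Now expand~\eqref{eq:renner} for $Y'$ given $YB$. All cross terms
$\tr(\omega_v\bar\sigma^{-1/2}\omega_{v'}\bar\sigma^{-1/2})$ are non-negative, so
the collision bound gives
\[
\E\,d(\rho_{Y'YB}|YB)^2
\le2^{m_2}\sum_vQ_{\bar\sigma}(\omega_v)+\eta^3Q_{\bar\sigma}(\rho_{YB})
\le\frac{2^m}{1-\eta}\sum_xQ_\sigma(\rho_x)+\eta^2 .
\]
Take the infimum over $\sigma$. As $2^{(m-t)/2}\le2$, we obtain
$\E\,d(\rho_{Y'YB}|YB)\le2^{(m-t)/2}+3\eta$. By the triangle inequality,
\[
\E\,d(\rho_{YY'B}|B)\le2^{(m-t)/2}+30\eta .
\]

The total cost is $\Lambda^{O(1)}\log n$. The construction consists of
$\Lambda^{O(1)}\log n$ basic maps on $O(n)$ bits. Each is obtained from a weak
design, polynomial interpolation on at most $n^3$ points, a small-bias multiset,
a permutation, and linear algebra. So the running time is polynomial in $n$ and
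$\Lambda$. This proves the theorem.\qed

\section{Applications}\label{sec:app}

\subsection{Privacy Amplification}

As in~\cite{FS08}, a function $\mathrm{Ext}:\cI\times\{0,1\}^n\to\{0,1\}^m$ is a
\emph{$(t,\eps)$-strong quantum extractor} if
$d(\rho_{\mathrm{Ext}(I,X)BI}|BI)\le\eps$ for all finite-dimensional states with
$\H_2(\rho_{XB}|B)\ge t$. Since $\H_2\ge\H_\infty$, it then also works for
conditional min-entropy $t$. The syndromes of the codes of
Theorem~\ref{thm:main}, taken with error $\eps/2$, give the following.

\begin{corollary}
Let $n\ge4$, $t\le n$ and $0<\eps\le\frac12$, and assume that
$m=\lfloor t-2\log(1/\eps)\rfloor-2$ is positive. There is an explicit
$(t,\eps)$-strong quantum extractor with $m$ output bits and seed length
$\log n\cdot(\log\log n+\log(1/\eps))^{O(1)}$ that is linear for every seed.
\end{corollary}

\subsection{Entropic Security}

To encrypt a message $M\in\{0,1\}^n$ with a uniform $\ell$-bit key, choose $I$ at
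random, encode the key as a word $A_I$ of $\cC_I$, and send $(I,A_I\oplus M)$.
For each value of $I$, this scheme is linear in the key and the message.
Theorem~\ref{thm:main} with error $\eps/2$ gives the following.

\begin{corollary}
Let $n\ge4$, $t\le n$, $0<\eps\le\frac12$ and
$\ell=\min(n,\lceil n-t+2\log(1/\eps)\rceil+2)$. For every finite-dimensional
state with $\H_2(\rho_{MB}|B)\ge t$, the ciphertext is within distance $\eps$ of
uniform given $B$. It is longer than the message by
$\log n\cdot(\log\log n+\log(1/\eps))^{O(1)}$ bits.
\end{corollary}

We claim neither a minimum distance nor a decoding algorithm for our codes. The
application to private error correction in~\cite{DS05,FS08} is therefore not
covered.

\section{Conclusion}

Linear codes can hide a raw key from a quantum attacker at the optimal rate
without having exponentially small bias. For constant or inverse-polylogarithmic
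error, $\log n\cdot(\log\log n)^{O(1)}$ public coins suffice. Our argument
leaves a polynomial dependence on $\log(1/\eps)$ of large degree, and reducing
it would extend the improvement to the error range used in cryptography. It
would also be useful to obtain the same guarantee from efficiently decodable
codes.

\appendix

\section{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

Under additional conditioning, all operators below carry one more index, and the
arguments are the same.

\smallskip\noindent(i)
Minimize $\langle a,(\id+M)^{-1}a\rangle$ over the compact convex set of families
$M_y\ge0$ with $\sum_yM_y\le2^k\id$. For a minimizer $M$, the operators
$U=M(\id+M)^{-1}$ form a $k$-list. Let $v=(\id-U)a=(\id+M)^{-1}a$. For every
$0$-list $T$, the derivative in the direction $2^kT-M$ is non-negative. This
means
\[
2^k\langle v,Tv\rangle\le\langle v,Mv\rangle
=\langle a,M(\id+M)^{-2}a\rangle\le\|a\|^2 .
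\]

\noindent(ii)
Let $T$ be a $(k+l)$-list for $WY$, and let $U_w=[\sum_yT_{y,w}>2^l]$. Since
$U_w\le2^{-l}\sum_yT_{y,w}$, this is a $k$-list for $W$. Moreover,
$(\id-U)T(\id-U)$ is an $l$-list for $Y$ given $W$. Now use
$\|T^{1/2}a\|\le\|Ua\|+\|T^{1/2}(\id-U)a\|$.

\smallskip\noindent(iii)
The operators $T_y=M_y(\eta^2+M_y)^{-1}\le\eta^{-2}M_y$ form a list of the stated
size. If $CC^\dagger\le M_y$, then
$\|(\id-T_y)^{1/2}C\|^2\le\|\eta^2M_y(\eta^2+M_y)^{-1}\|\le\eta^2$.

\smallskip\noindent(iv)
Let $T$ be an optimal $k$-list, and let $S_y$ be the sum of the $T_{y'}$ with
$y'\ne y$ and $Gy'=Gy$. With inverses taken on the support, the operators
$T'_y=(T_y+S_y)^{-1/2}T_y(T_y+S_y)^{-1/2}$ form a $0$-list for $Y$ given $GY$.
The Hayashi--Nagaoka inequality~\cite{HN03} states that
$\id-T'_y\le2(\id-T_y)+4S_y$. Since $\E S_y\le2^k\delta\,\id$, the claim follows
from Jensen's inequality.

\smallskip\noindent(v)
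By homogeneity we may assume $\|a\|=1$. The guessing probability is at least
$2^{-\H(Y)}\ge1-\H(Y)$, which is the first claim. For the second, restrict to the
support of $\rho=\sum_y\rho_y$, let $\gamma=2^{-g}$, and put
\[
T_y=\frac{\ln(\rho_y+\gamma\rho)-\ln(\gamma\rho)}{\ln(1+2^g)} .
\]
The logarithm is operator monotone, so $0\le T_y\le\id$. It is also operator
concave. If $Y$ has $\nu$ values, the numerators therefore sum to at most
$\nu\ln(1+\frac1{\gamma\nu})\id\le2^g\id$. As $\ln(1+2^g)>1$, the family $T$ is a
$g$-list. Finally, $\rho_y+\gamma\rho\ge(1+\gamma)\rho_y$ implies
\[
\sum_y\tr\rho_y(\id-T_y)\le
\frac{\sum_y\tr\rho_y(\ln\rho-\ln\rho_y)}{\ln(1+2^g)}\le\frac{\H(Y)}g .
\]

\noindent(vi)
Apply data processing and Fano's inequality to the optimal guess, which errs with
probability $x=\miss_0(Y)^2/\|a\|^2$. The binary entropy of $x$ is at most
$2\sqrt x$. Multiply by $\|a\|^2$.

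\smallskip\noindent(vii)
Let $a=T^{1/2}u$. For every state $\sigma$, H\"older's inequality gives
$\|\sqrt{\rho_z}\sqrt\sigma\|_1\le\|u_z\|\sqrt{\tr T_z\sigma}$. By
Cauchy--Schwarz, these terms sum to at most $2^{k/2}$. From $\H\le\H_{\max}$ we
get $\H(Z)_a\le\|a\|^2(k-\log\|a\|^2)\le k+1$.\qed

\end{document}
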